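# When Can the Linear Shapley Rule Be Implemented?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear Shapley rule asks for voting weights whose Shapley value equals the constituencies' population shares. Such weights need not exist. We bound the unavoidable gap for every given relative quota $q\in(0,1)$, allowing for constituencies of non-vanishing size. If, for all $2\le k<K$, the population share outside the $k$ largest constituencies exceeds $\min\{1/2,(2\pi q(1-q)k)^{-1/2}\}$, then some weights have total error at most $7/(q(1-q)K)$. For rational $q$, both the order $1/K$ and the constant in the square root threshold are best possible. The proof uses a convex program whose solutions are exactly fair when ties are broken at random. Up to arbitrarily small changes of the shares, the number of positive weights in these solutions decides whether the gap vanishes along a sequence of assemblies. Finally, if the largest share is $\Delta$, some weights match every single share up to a relative error $O(\sqrt\Delta)$ plus an additive error exponentially small in $1/\Delta$, with constants depending on $q$. The order $\sqrt\Delta$ is optimal for rational $q$.

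**Keywords:** Shapley value; two-tier voting; inverse power index problem; equal representation; oceanic games

**JEL codes:** C71; D02; D63; D72

## 1 Introduction

Shapley and Shubik (1954) hoped that their power index would supply a criterion for fair representation. Riker and Shapley (1968) considered making each delegate's index proportional to the population that he or she represents. Nozick (1968) objected at once. Take an odd number of equally large groups and one smaller group. If the equal groups have equal weights, then under simple majority rule the small group has either as much power as the others or none. Adding more groups does not help.

Kurz, Maaser, and Napel (2016) gave the proportionality criterion a foundation. In their median voter model with strongly correlated local preferences, citizens are equally likely to determine policy if the delegates' Shapley values equal the population shares. They call this the *linear Shapley rule*. They also observe that it may be impossible to satisfy, and that no useful bounds on the unavoidable gap are known. The available guarantee is Neyman's (1982) limit theorem, which requires *all* shares to vanish. It does not cover a union in which a few large members coexist with many small ones.

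This paper determines when the rule can be approximately implemented. The relative quota $q$ is given. Weights may be chosen freely, and equally large constituencies may receive different weights. There are three main results.

First, large constituencies are harmless if enough people live outside them. Under simple majority rule, it suffices that the share outside the $k$ largest exceeds $\min\{1/2,\sqrt{2/(\pi k)}\}$ for all $2\le k<K$. The total error can then be kept below $28/K$. Theorem 1 gives the corresponding bound for every quota. In the threshold we meet again the probability of an even split among $k$ voters, which underlies Penrose's (1946) square root rule.

Second, this cannot be improved. For rational quotas, Theorem 2 shows that the square root threshold and the order of the error are sharp. For all quotas, it shows that a single integer, obtained from a convex program, decides whether the gap vanishes along a sequence of assemblies, up to arbitrarily small changes of the shares.

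Third, a small total error can hide a constituency without any power, which is Nozick's concern. Theorem 3 removes this possibility when the largest share $\Delta$ is small and no share is exponentially small in $1/\Delta$. All Shapley values can then be brought within a factor $1\pm O(\sqrt\Delta)$ of the shares. Nozick's own example shows that this order is optimal.

Section 2 reviews earlier work and Section 3 states the design problem. Section 4 solves a relaxation with random tie-breaking. The main results are derived in Section 5 and applied to particular population structures in Section 6. Section 7 concludes.

## 2 Related Literature

One strand of research asks when population weights are approximately fair. Neyman (1982) proved that the $\ell_1$-distance between relative weights and the Shapley value tends to zero with the largest weight, for any fixed interior quota. Lindner and Machover (2004) derived convergence of power ratios when voter types are replicated. Kurz (2018a) looked for error bounds of the form $c\Delta/\min\{q,1-q\}$, and showed in the revised version of Kurz (2018b) that population weights admit no such bound for the Shapley value. Corollary 1 below shows that adjusted weights do. For a few large players and an ocean of small ones, Milnor and Shapley (1978) computed the value from the weights. We are concerned with the converse direction.

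A second strand treats this inverse problem computationally. Leech (2003) proposed an iterative heuristic, and Kurz (2012) exact methods for small assemblies. De, Diakonikolas, and Servedio (2017) gave an approximation algorithm whose guarantee presupposes that a suitable weighted game exists. On the negative side, Alon and Edelman (2010) showed that some targets concentrated on few players are far from all Banzhaf vectors. Kurz (2016) extended this to further indices and left the Shapley value open. Dhar, Mittal, and Thomas (2026) determine when a resolute, not necessarily weighted, rule can give all voters equal power. We know of no earlier general upper bound on the gap that tends to zero while the largest share stays fixed.

Several of our tools are borrowed. Formula (1) is a form of Owen's (1972) diagonal formula. Its coefficients appear in Charnes et al. (1988), and De et al. (2017) use them to write Shapley values as correlations. The uniqueness argument in Proposition 1(e) follows Chow (1961). Counting tied coalitions through antichains and random orderings goes back to Erdős (1945) and Lubell (1966). Sárközy and Szemerédi (1965) showed that distinct coefficients make ties rarer. The proof of Theorem 3 combines passage to a vertex of a polytope, as in Beck and Fiala (1981), with a counting idea of Odlyzko (1988).

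## 3 The Problem of Fair Representation

Let $N=\{1,\dots,m\}$, $m\ge2$, be the set of constituencies. Constituency $i$ has $n_i$ of the $n$ voters, and share $p_i=n_i/n$. More generally, a *target* is any strictly positive probability vector $p$. We write $u(S)=\sum_{i\in S}u_i$ and
$$W=\{w\in\mathbb R^m: w(N)=1\}.$$
Balls and interiors are always taken within $W$.

Fix $q\in(0,1)$ and put $\theta=q(1-q)$. Nonnegative weights $w\in W$ define the game $v_w$, with $v_w(S)=1$ if $w(S)>q$ and $v_w(S)=0$ otherwise. The Shapley value $\phi_i(f)$ of a game $f$ is the expected marginal contribution of $i$ in a uniformly random ordering of $N$.

In the model of Kurz, Maaser, and Napel (2016), voter $l$ in constituency $i$ has ideal point $t\xi_i+\epsilon^l$. All shocks are independent and have finite variance. The $\xi_i$ share a bounded density, and the $\epsilon^l$ share a continuous distribution. Each delegate adopts the local median. Delegates are ordered from left to right, and the one who takes the accumulated weight above $q$ determines policy. If this is delegate $i$ with probability $\pi_i(t)$, then each voter in $i$ determines policy with probability $\pi_i(t)/n_i$. Their Proposition 1 and its lemma show that $\pi(t)\to\phi(v_w)$ as $t\to\infty$. We use the model only through this fact.

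The *unavoidable gap* is
$$\Gamma(p)=\min_{w\in W,\ w\ge0}\|\phi(v_w)-p\|_1 .$$
Let $\Delta=\max_i p_i$, and let $r_k$ be the total share outside the $k$ largest constituencies. Define
$$\gamma_k=\min\Big\{\frac12,\ \frac1{\sqrt{2\pi\theta k}}\Big\},\qquad K(p)=\min\{k\ge2: r_k\le\gamma_k\}.$$
Since $r_m=0$ and $r_k\ge1-k\Delta$, we have $1/(2\Delta)\le K(p)\le m$.

## 4 Fair Representation with Random Tie-Breaking

For the moment allow any $w\in W$, including negative weights. Let $\mathcal T(w)=\{S:w(S)=q\}$ be the set of *ties*. A function $f:2^N\to[0,1]$ is *compatible* with $w$ if $f(S)=1$ whenever $w(S)>q$ and $f(S)=0$ whenever $w(S)<q$. One can read $f(S)$ as the probability that $S$ is declared winning. The set
$$F(w)=\{\phi(f): f\text{ is compatible with }w\}$$
is a polytope in $W$. It contains $\phi(v_w)$ if $w\ge0$.

For $\emptyset\ne S\ne N$ with $s=|S|$, put
$$\mu(S)=\int_0^1x^{s-1}(1-x)^{m-s-1}dx=\frac{(s-1)!\,(m-s-1)!}{(m-1)!}.$$
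Sums involving $\mu$ run over such $S$, and $\mu$ is extended additively to families of coalitions. Under $\mathbf E_x$ and $\Pr_x$, the random coalition $X$ contains each player independently with probability $x$. If $f(\emptyset)=0$ and $f(N)=1$, comparing the coefficients of $f(S)$ gives
$$\phi_i(f)=\int_0^1\frac{\mathbf E_x[f(X)(1_{i\in X}-x)]}{x(1-x)}\,dx=\frac1m+\sum_S\mu(S)f(S)\Big(1_{i\in S}-\frac{|S|}m\Big).\tag{1}$$
In particular,
$$\langle u,\phi(f)\rangle=\sum_S\mu(S)f(S)u(S)\qquad\text{whenever }u(N)=0.\tag{2}$$

Fixing the relative quota makes the relaxed inverse problem convex. Let
$$\Psi(w)=\sum_S\mu(S)\,(w(S)-q)_+ .$$

**Proposition 1.** *Let $w,y\in W$.*

*(a) $y\in F(w)$ if and only if $w$ minimizes $\Psi-\langle y,\cdot\rangle$ on $W$.*

*(b) If $y\in F(w)$, then $w_i>0$ implies $y_i\ge0$, and $w_i<0$ implies $y_i\le0$.*

*(c) For every target $p$, the vectors $w$ with $p\in F(w)$ form a nonempty polytope of nonnegative vectors.*

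*(d) Let $u(N)=0$ and let $\varepsilon>0$ be small. Then $\mathcal T(w+\varepsilon u)=\{S\in\mathcal T(w):u(S)=0\}$, and $F(w+\varepsilon u)$ is the face of $F(w)$ on which $\langle u,\cdot\rangle$ is maximal.*

*(e) An interior point of $F(w)$ belongs to no $F(w')$ with $w'\neq w$.*

*Proof.* (a) The subgradients of $\Psi$ at $w$ are the vectors $\sum_S\mu(S)f(S)1_S$ with $f$ compatible with $w$. So $w$ is a minimizer exactly if one of them differs from $y$ by a multiple of $1_N$. By (1), and because $\phi(f)$ and $y$ both sum to one, this means $\phi(f)=y$.

(b) If $w_i>0$ and $f(S)>0$ for some $S\not\ni i$, then $w(S\cup\{i\})>q$ and $f(S\cup\{i\})=1$. So all marginal contributions of $i$ are nonnegative. The case $w_i<0$ is symmetric.

(c) We have $\Psi(w)\ge\sum_S\mu(S)1_{i\in S}(w(S)-q)$. Apply (2) to the game in which $i$ is a dictator, with $u=w-1_N/m$. It shows that the right-hand side is $w_i$ plus a constant. Hence
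$$\Psi(w)-\langle p,w\rangle\ge\big(\min_ip_i\big)\big(\max_iw_i-\min_iw_i\big)-\text{const}.$$
The objective is thus coercive on $W$, as well as convex and piecewise linear. Its minimizers form a nonempty polytope, and they are nonnegative by (b).

(d) The statement about ties is clear. By (2), a compatible $f$ maximizes $\langle u,\phi(f)\rangle$ exactly if it equals 1 on ties with $u(S)>0$ and 0 on ties with $u(S)<0$. These are the functions compatible with $w+\varepsilon u$.

(e) If $z\in F(w)$ and $y\in F(w')$, adding the two optimality inequalities from (a) gives $\langle y-z,w'-w\rangle\ge0$. If $y$ is also interior to $F(w)$, take $z=y+\varepsilon(w'-w)$ to obtain $w'=w$. ∎

We call the vectors in (c) the *solutions* for $p$. Let $\kappa(p)$ be the largest number of positive weights in a solution. We next show that ties carry little mass when many weights are positive.

For $w\ge0$ in $W$, let $A=\{i:w_i>0\}$, $Z=N\setminus A$, $k=|A|$ and $\mathcal T_A=\{S\subseteq A:w(S)=q\}$. The ties are the sets $S\cup R$ with $S\in\mathcal T_A$ and $R\subseteq Z$. For $S\in\mathcal T_A$ with $s=|S|$ we have $0<s<k$ and
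$$\nu(S):=\sum_{R\subseteq Z}\mu(S\cup R)=\int_0^1x^{s-1}(1-x)^{k-s-1}dx=\frac{k}{s(k-s)}\binom ks^{-1}.\tag{3}$$
An ordering of $A$ has at most one initial segment in $\mathcal T_A$. Call it $S^*$ if it exists. For a uniformly random ordering this happens with probability
$$h(w)=\sum_{S\in\mathcal T_A}\binom k{|S|}^{-1}\le1 .$$
For distinct $i,j\in A$, let $\mathbf E_{ij}$ refer to a uniformly random ordering of $A$ that starts with $i$ and ends with $j$.

**Lemma 1.** *Let $k\ge2$ and $H:\mathcal T_A\to[0,\infty)$, and put $H(S^*)=0$ if $S^*$ does not exist. Then*
$$\sum_{S\in\mathcal T_A}\nu(S)H(S)\le\frac1{\theta k}\max_{i\ne j}\mathbf E_{ij}[H(S^*)].$$
*In particular, $\mu(\mathcal T(w))\le1/(\theta k)$.*

*Proof.* Every $S\in\mathcal T_A$ satisfies $\sum_{i\in S,\,j\in A\setminus S}w_iw_j=\theta$. For such $i$ and $j$, the set $S$ is an initial segment with probability $\binom{k-2}{s-1}^{-1}=(k-1)\nu(S)$. Therefore
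$$\theta(k-1)\sum_{S\in\mathcal T_A}\nu(S)H(S)=\sum_{i\ne j}w_iw_j\,\mathbf E_{ij}[H(S^*)].$$
Finally, $\sum_{i\ne j}w_iw_j=1-\|w\|_2^2\le(k-1)/k$. ∎

Constituencies of weight zero can obtain power only by breaking ties. This limits their total share.

**Proposition 2.** *Every solution $w$ for a target $p$ has $k\ge2$ positive weights and satisfies $p(Z)\le\gamma_k$. Consequently $k\ge K(p)$.*

*Proof.* Let $p=\phi(f)$ with $f$ compatible with $w$. For $S\subseteq A$ put $f_S(x)=\mathbf E_x[f(S\cup(X\cap Z))]$. Summing (1) over $Z$ gives
$$p(Z)=\sum_{S\subseteq A}\int_0^1x^s(1-x)^{k-s}f_S'(x)\,dx=-\sum_{S\in\mathcal T_A}\int_0^1\big(x^s(1-x)^{k-s}\big)'f_S(x)\,dx.\tag{4}$$
The second equality uses that $f_S$ is constant unless $S\in\mathcal T_A$. If $k=1$ there are no ties, so $p(Z)=0$, which is impossible for a target.

The function $x^s(1-x)^{k-s}$ rises until $x=s/k$ and then falls. Since $0\le f_S\le1$, we obtain
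$$p(Z)\le\sum_{S\in\mathcal T_A}\beta(k,s)\binom ks^{-1},\qquad \beta(k,s):=\binom ks\Big(\frac sk\Big)^s\Big(1-\frac sk\Big)^{k-s}.$$
Stirling's formula with the remainder bounds of Robbins (1955) gives $\beta(k,s)\le\sqrt{k/(2\pi s(k-s))}$. This is below $1/2$ for $k\ge3$, and $\beta(2,1)=1/2$. So $p(Z)\le h(w)/2\le1/2$. Moreover, (3), the Cauchy–Schwarz inequality and Lemma 1 give
$$p(Z)\le\frac1{\sqrt{2\pi}}\sum_{S\in\mathcal T_A}\sqrt{\nu(S)\binom ks^{-1}}\le\sqrt{\frac{\mu(\mathcal T(w))\,h(w)}{2\pi}}\le\frac1{\sqrt{2\pi\theta k}}.$$
The last claim follows from $r_k\le p(Z)$. ∎

## 5 Fair Representation by Weights Alone

### 5.1 A bound on the unavoidable gap

**Theorem 1.** *For every quota $q\in(0,1)$ and every target $p$,*
$$\Gamma(p)\le\frac7{\theta\,\kappa(p)}\le\frac7{\theta\,K(p)}.$$

It is not enough to take a solution and drop the tie-breaking rule, because ties may be frequent. Lemma 2 bounds the loss by the frequency of ties. Lemma 3 shows that ties are rare if the positive weights are distinct. Lemma 4 makes them distinct at a cost that telescopes.

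**Lemma 2.** *Let $w\ge0$ and $y\in F(w)$, with $y_z\ge0$ for all $z\in Z$. Then $\|y-\phi(v_w)\|_1\le2h(w)$.*

*Proof.* Let $y=\phi(f)$. The game $g=f-v_w$ takes values in $[0,1]$ and vanishes off the ties. A random ordering of $N$ has a tied initial segment with probability $h(w)$. In that event, let $S_1$ and $S_2$ be the first and the last one. The player who completes $S_1$ and the player who follows $S_2$ belong to $A$, and all players in between belong to $Z$.

The marginal contributions to $g$ are $g(S_1)$ and $-g(S_2)$ for the two members of $A$, and $g(S_2)-g(S_1)$ in total for $Z$. All others vanish. With expectations restricted to this event,
$$\sum_{i\in A}|\phi_i(g)|\le\mathbf E[g(S_1)+g(S_2)],\qquad\sum_{z\in Z}|\phi_z(g)|=\mathbf E[g(S_2)-g(S_1)].$$
The equality holds because $\phi_z(g)=y_z\ge0$. Adding the two proves the claim. ∎

**Lemma 3.** *If $w\ge0$ has $k\ge2$ positive weights and these are pairwise distinct, then $h(w)\le3/(\theta k)$.*

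*Proof.* By (3), $h(w)\le\sum_{S\in\mathcal T_A}\nu(S)\min\{s,k-s\}$. We apply Lemma 1. Fix $i\neq j$, and put $M=A\setminus\{i,j\}$, $d=k-2$ and $q'=q-w_i$. A tied initial segment has the form $\{i\}\cup R$ with $R\subseteq M$ and $w(R)=q'$. With $r=|R|$, we have $\min\{s,k-s\}=1+\min\{r,d-r\}$. So it suffices to show
$$\sum_{R\subseteq M,\ w(R)=q'}\min\{r,d-r\}\binom dr^{-1}\le2.\tag{5}$$

Call $(B,c)$ a *swing* if $B\subseteq M$, $c\in M\setminus B$ and $w(B)\le q'<w(B)+w_c$. Its probability is the probability that $B$ is the set of predecessors of $c$ in a random ordering of $M$. These events are disjoint, so the probabilities of all swings sum to at most 1.

Consider triples $(R,a,b)$ with $w(R)=q'$, $a\in R$ and $b\in M\setminus R$.

- If $w_b>w_a$, assign the swing $(B,c)=(R\setminus\{a\},b)$. Its probability is $\frac1r\binom dr^{-1}$. It determines the triple, because $w_a=q'-w(B)$ identifies $a$.
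- If $w_b<w_a$, assign the swing $(B,c)=((R\setminus\{a\})\cup\{b\},a)$. Its probability is $\frac1{d-r}\binom dr^{-1}$. It determines the triple, because $w_b=w(B)+w_c-q'$ identifies $b$.

Thus each swing is assigned at most twice. Each $R$ gives $r(d-r)$ triples, and their swings each have probability at least $\frac1{\max\{r,d-r\}}\binom dr^{-1}$. This proves (5). ∎

**Lemma 4.** *Let $w\ge0$ and $y\in F(w)$, with $y_z>0$ whenever $w_z=0$. Suppose $w_a=w_b>0$ for some $a\ne b$. Then there are $w'\ge0$ and $y'\in F(w')$, with $y'_z>0$ whenever $w'_z=0$, such that*
$$\|y'-y\|_1\le\mu(\mathcal T(w))-\mu(\mathcal T(w')).$$
*Moreover, $w'$ is positive wherever $w$ is, and it takes more distinct values than $w$.*

*Proof.* Let $\mathcal D$ be the family of ties that contain exactly one of $a$ and $b$. Let $d=e_a-e_b$ be the difference of the two unit vectors. By (2), the values of $\langle d,\cdot\rangle$ on $F(w)$ fill an interval of length $\mu(\mathcal D)$. Hence $\{\tau:y+\tau d\in F(w)\}$ is an interval $[\tau_-,\tau_+]$ that contains 0 and has length at most $\mu(\mathcal D)/2$. Exchanging the names of $a$ and $b$ if necessary, assume $\tau_+\le\mu(\mathcal D)/4$. Put $y'=y+\tau_+d$, so that $\|y'-y\|_1\le\mu(\mathcal D)/2$.

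The ray from $y'$ in direction $d$ leaves the polytope $F(w)$ immediately. So there is a vector $u$ with $\langle u,d\rangle>0$ such that $y'$ maximizes $\langle u,\cdot\rangle$ on $F(w)$. Subtracting a multiple of $1_N$, we may assume $u(N)=0$. Let $w'=w+\varepsilon u$ with $\varepsilon>0$ small. By Proposition 1(d), $y'\in F(w')$, and the ties of $w'$ are the ties of $w$ with $u(S)=0$.

Since $w_a=w_b$, exchanging $a$ and $b$ groups the members of $\mathcal D$ into pairs of equal $\mu$-mass. Since $u_a\ne u_b$, at most one member of each pair remains tied. Hence $\mu(\mathcal T(w))-\mu(\mathcal T(w'))\ge\mu(\mathcal D)/2$.

For small $\varepsilon$, positive weights stay positive and distinct weights stay distinct, while $w'_a\ne w'_b$. If $w_z=0$, then $y'_z=y_z>0$, and so $w'_z\ge0$ by Proposition 1(b). ∎

*Proof of Theorem 1.* Start from $y=p$ and a solution $w$ with $\kappa=\kappa(p)$ positive weights. Apply Lemma 4 as long as two positive weights coincide. After fewer than $m$ steps we reach $w^*\ge0$ and $y^*\in F(w^*)$. The positive weights of $w^*$ are distinct, there are at least $\kappa$ of them, and $y^*_z>0$ whenever $w^*_z=0$. The costs of the steps telescope, so Lemma 1 gives
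$$\|y^*-p\|_1\le\mu(\mathcal T(w))\le\frac1{\theta\kappa}.$$
Lemmas 2 and 3 give $\|y^*-\phi(v_{w^*})\|_1\le6/(\theta\kappa)$. Finally, $\kappa\ge K(p)$ by Proposition 2. ∎

**Corollary 1.** *Suppose that the constituencies with shares at most $\delta$ together have a share $\alpha>1/2$. Then, however the rest of the population is distributed,*
$$\Gamma(p)\le\frac{7\delta}{\theta(\alpha-1/2)}.$$
*In particular, $\Gamma(p)\le14\Delta/\theta$ for every target.*

*Proof.* We have $1/2\ge r_K\ge\alpha-K\delta$. For the last claim take $\delta=\Delta$ and $\alpha=1$. ∎

### 5.2 The limits of weighted voting

**Theorem 2.**

*(a) For every $k$ there is $c_k>0$, independent of $m$ and $q$, with the following property. If $\kappa(p)\le k$ and $0<\eta<1$, then some target $p'$ has $\|p'-p\|_1\le2\eta$ and $\Gamma(p')\ge c_k\eta$.*

*(b) Let $qk$ be an integer and $0<\alpha<\beta(k,qk)$. Let $p^m$ consist of $k$ shares $(1-\alpha)/k$ and $m-k$ shares $\alpha/(m-k)$. Then $\liminf_{m\to\infty}\Gamma(p^m)>0$.*

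*(c) Let $qm$ be an integer, let $p_m=1/(2m)$, and let all other shares be equal. Then every $w\ge0$ in $W$ satisfies*
$$\|\phi(v_w)-p\|_1\ge\frac1{8m}\ge\frac1{16K(p)},\qquad\max_i\Big|\frac{\phi_i(v_w)}{p_i}-1\Big|\ge\frac1{16\sqrt m}.$$

The proof uses the following consequence of Proposition 1(e). If $w\ge0$ and $F(w)$ contains the ball of radius $\rho$ around $y$ in some norm, then for all weights $w'\ge0$,
$$\|\phi(v_{w'})-y\|\ge\min\{\rho,\ \|\phi(v_w)-y\|\}.\tag{6}$$

Call $w$ *rigid* if no $u\ne0$ satisfies $u(N)=0$ and $u(S)=0$ for all ties $S$. Every vertex of the polytope of solutions is rigid, since otherwise $w\pm\varepsilon u$ would both be solutions. Let $c(w)$ be the Shapley value of the compatible function that equals $1/2$ on all ties. It vanishes on $Z$.

**Lemma 5.** *For every $k$ there is $\rho_k>0$, independent of $m$ and $q$, with the following property. Let $w\ge0$ be rigid with at most $k$ positive weights. Then $F(w)$ contains the $\ell_1$-ball of radius $\rho_k$ around $c(w)$. By convexity, it contains the $\ell_1$-ball of radius $\eta\rho_k$ around $(1-\eta)y+\eta c(w)$ for all $y\in F(w)$ and $\eta\in(0,1]$.*

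*Proof.* Let $u(N)=0$. By (2), the maximum of $\langle u,z-c(w)\rangle$ over $z\in F(w)$ equals $L(u)/2$, where
$$L(u)=\sum_{S\in\mathcal T(w)}\mu(S)|u(S)|=\sum_{S\in\mathcal T_A}\int_0^1x^{s-1}(1-x)^{|A|-s-1}\,\mathbf E_x|u(S)+u(X\cap Z)|\,dx.$$
By separation, it suffices to bound $L(u)$ below by a multiple of $\|u\|_\infty$ that depends only on $k$.

Rigidity implies $\mathcal T_A\ne\emptyset$. For $z\in Z$, conditioning on $X\setminus\{z\}$ shows that the expectation is at least $x(1-x)|u_z|$. Hence $L(u)\ge|u_z|\int_0^1x^k(1-x)^kdx$.

Next, Jensen's inequality and $u(Z)=-u(A)$ give
$$L(u)\ge\sum_{S\in\mathcal T_A}\int_0^1x^{s-1}(1-x)^{|A|-s-1}|u(S)-xu(A)|\,dx.$$
The right-hand side is a seminorm of $(u_i)_{i\in A}\in\mathbb R^A$. It vanishes only if $u(A)=0$ and $u(S)=0$ for all $S\in\mathcal T_A$. By rigidity it is therefore a norm. It depends only on the set system $(A,\mathcal T_A)$, and up to relabeling there are finitely many such systems with $|A|\le k$. ∎

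We also need Khintchine's inequality $\mathbf E|\sum_l\sigma_lb_l|\ge\|b\|_2/\sqrt2$ for independent fair signs $\sigma_l$ (Szarek 1976). If $b$ is random, independent of the signs, and $\|b\|_2\le B$, it yields
$$\mathbf E\Big|\sum_l\sigma_lb_l\Big|\ge\frac{\mathbf E\|b\|_2^2}{\sqrt2\,B}.\tag{7}$$

*Proof of Theorem 2.* (a) Let $w$ be a vertex of the polytope of solutions. Choose distinct $a,b\in A$ and put
$$c_\pm=c(w)\pm\tfrac14\rho_k(e_a-e_b).$$
By Lemma 5, $F(w)$ contains the $\ell_1$-balls of radius $\rho_k/2$ around $c_\pm$. These two vectors vanish on $Z$ and are nonnegative on $A$ by Proposition 1(b). So $p_\pm=(1-\eta)p+\eta c_\pm$ are targets within distance $2\eta$ of $p$, and $F(w)$ contains the balls of radius $\eta\rho_k/2$ around them. Since $\|p_+-p_-\|_1=\eta\rho_k$, one of them is at distance at least $\eta\rho_k/2$ from $\phi(v_w)$. Now (6) gives the claim with $c_k=\rho_k/2$.

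(b) Give weight $1/k$ to each of the first $k$ constituencies. Then $\mathcal T_A$ consists of all subsets of $A$ of size $qk$, and $w$ is rigid. Let a tie $S$ win exactly if $|S\cap Z|>q|Z|$, and let $y$ be the resulting Shapley value. For $S\in\mathcal T_A$ and $x\ne q$ we have $f_S(x)\to1_{x>q}$ as $m\to\infty$. So (4) gives $y(Z)\to\beta(k,qk)$.

Both $y$ and $c(w)$ are constant on $A$ and on $Z$. Therefore $p^m=(1-\eta_m)y+\eta_mc(w)$, where
$$\eta_m=1-\alpha/y(Z)\to1-\alpha/\beta(k,qk)>0.$$
Also $\|\phi(v_w)-p^m\|_1\ge\alpha$, because $\phi(v_w)$ vanishes on $Z$. Lemma 5 and (6) complete the argument.

(c) Let $w^0=1_N/m$. Its ties are the coalitions of size $qm$, and they have total mass $1/(\theta m)$. Let $f$ be $1/4$ on ties containing player $m$ and $3/4$ on the other ties. Player $m$ contributes $1/4$ in positions $qm$ and $qm+1$ of an ordering and nothing elsewhere. So $\phi(f)=p$ by symmetry.

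On each tie, $f$ can be changed by $\pm1/4$. Thus, for $u(N)=0$ and a uniformly random coalition $S$ of size $qm$,
$$\max_{z\in F(w^0)}\langle u,z-p\rangle\ge\frac{\mathbf E|u(S)|}{4\theta m}.$$
Put $\bar q=\min\{q,1-q\}\ge\theta$. Passing to complements if necessary, we may take $|S|=\bar qm$. Generate $S$ by drawing $\bar qm$ disjoint pairs at random and choosing one member of each by a fair coin. Given the pairs, $u(S)$ is a constant plus $\sum_l\sigma_lb_l$, where $b_l$ is half the difference of $u$ within pair $l$. Dropping the constant does not increase the expected absolute value. We have
$$\|b\|_2^2\le\frac{\|u\|_2^2}2,\qquad\mathbf E\|b\|_2^2=\frac{\bar qm\,\|u\|_2^2}{2(m-1)}\ge\frac{\theta\|u\|_2^2}2 .$$
By (7), $\mathbf E|u(S)|\ge\theta\|u\|_2/2$. Hence $F(w^0)$ contains the Euclidean ball of radius $1/(8m)$ around $p$.

The vector $\phi(v_{w^0})=1_N/m$ is at distance at least $1/(2m)$ from $p$. So (6) gives $\|\phi(v_w)-p\|_2\ge1/(8m)$ for all weights $w$. Both claims follow, since $\Delta<1/(m-1)$ implies $K(p)\ge m/2$ and $p_i\le2/m$. ∎

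Each part shows that one aspect of Theorem 1 is sharp.

Part (a) is its converse. Along any sequence of targets, the gap vanishes if $\kappa\to\infty$. Otherwise there are arbitrarily close sequences along which it does not vanish.

Part (b) concerns the threshold. For $q=1/2$ and $k=2$, it shows that the bound $1/2$ on $\alpha$ in Corollary 1 cannot be lowered. For rational $q$, it shows that the square root term in $\gamma_k$ cannot be multiplied by any $1-\varepsilon<1$. To see this, take $k$ large with $qk$ integral and put $\alpha=(1-\varepsilon/2)\gamma_k$. By Stirling's formula, $\alpha<\beta(k,qk)$. For large $m$, the tails of $p^m$ satisfy $r_j>1/2$ for $j\le k/2$. They satisfy $r_j>(1-\varepsilon)(2\pi\theta j)^{-1/2}$ for $k/2\le j\le k$ by convexity, and for $k\le j\le k+\varepsilon(m-k)/2$ because $r_j\ge(1-\varepsilon/2)\alpha$. The modified $K$ would therefore tend to infinity, although the gap does not vanish.

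Part (c) is Nozick's example when $q=1/2$. It shows that the orders $1/K$ and $\Delta$ are optimal for rational $q$, even if equally large constituencies may be treated differently.

### 5.3 Equal influence for every voter

The principle of one person, one vote concerns the ratios $\phi_i/p_i$. We now match the second lower bound in Theorem 2(c).

**Theorem 3.** *For every $q\in(0,1)$ there is a constant $C$ such that every target $p$ admits weights $w\ge0$ with*
$$|\phi_i(v_w)-p_i|\le C\sqrt\Delta\,p_i+Ce^{-1/(C\Delta)}\qquad\text{for all }i\in N.$$

Some additive term is needed, because $\phi_i(v_w)$ is either zero or at least $2^{-m}/m$. The proof uses two further lemmas.

**Lemma 6.** *If $w\ge0$ has $k\ge2$ positive weights and $y,y'\in F(w)$, then $\sum_{i\in A}|y_i-y_i'|\le9/(\theta\sqrt k)$.*

*Proof.* For $i\in A$, let $\sigma_i$ be the sign of $y_i-y'_i$. Put $B(S)=\sigma(S)-\frac sk\sigma(A)$. Two compatible functions differ only on ties, and by at most 1. So (1) gives
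$$\sum_{i\in A}|y_i-y_i'|\le\sum_{S\in\mathcal T_A}\int_0^1x^{s-1}(1-x)^{k-s-1}|\sigma(S)-x\sigma(A)|\,dx\le\sum_{S\in\mathcal T_A}\nu(S)\Big(|B(S)|+\frac{\sqrt k}2\Big).$$
The second step uses that the Beta$(s,k-s)$ distribution has mean $s/k$ and variance at most $1/(4k)$.

Let $S_s$ be the initial segment of size $s$ in a uniformly random ordering of $A$. Then $\mathbf E B(S_s)^2\le s$, and $B(S_s)/(k-s)$ is a martingale for $s<k$. Doob's inequality gives $\mathbf E\max_{s\le k/2}B(S_s)^2\le8k$. Reversing the ordering gives the same bound for $s\ge k/2$. Thus $\mathbf E\max_s|B(S_s)|\le4\sqrt k$.

Moving $i$ to the front and $j$ to the end changes each $B(S_s)$ by at most 4. Hence $\mathbf E_{ij}\max_s|B(S_s)|\le8\sqrt k$, and Lemma 1 completes the proof. ∎

**Lemma 7.** *If $w\ge0$ and $y\in F(w)$, then $\|w\|_2^2\le\frac{25}{2\theta^2}\max_iy_i$.*

*Proof.* Let $y=\phi(f)$ and $V=w(X)$, so that $\mathbf E_xV=x$. By (1),
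$$\langle w,y\rangle=\int_0^1\frac{\operatorname{Cov}_x(f(X),V)}{x(1-x)}\,dx.$$
Let $X'$ be an independent copy of $X$ and $V'=w(X')$. Then $(f(X)-f(X'))(V-V')\ge0$, so the covariance is nonnegative. Moreover,
$$\operatorname{Cov}_x(f(X),V)=\mathbf E_x(V-q)_++(q-x)\mathbf E_xf(X)\ge\tfrac12\mathbf E_x|V-x|-2|x-q|.$$
Apply (7) with $b_i=w_i|1_{i\in X}-1_{i\in X'}|$ and $B=\|w\|_2$. This gives
$$\mathbf E_x|V-x|\ge\tfrac12\mathbf E_x|V-V'|\ge x(1-x)\|w\|_2/\sqrt2 .$$
If $|x-q|\le\theta\|w\|_2/20$, then $x(1-x)\ge0.95\,\theta$, and the covariance is at least $\theta\|w\|_2/5$. Integrating over this interval and using $x(1-x)\le1/4$, we obtain
$$\max_iy_i\ge\langle w,y\rangle\ge\tfrac2{25}\theta^2\|w\|_2^2.\qquad∎$$

*Proof of Theorem 3.* Below, $C$ denotes constants that depend only on $q$. Enlarging $C$, we may assume that $\Delta$ is as small as we like.

Let $w$ be a solution for $p$. By Proposition 2, $k\ge1/(2\Delta)$ and $p(A)\ge1/2$. Put $\delta=36/(\theta\sqrt k)\le C\sqrt\Delta$, and assume $\delta<1$. The polytope
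$$P=\{y\in F(w):\ y_z=p_z\text{ for }z\in Z,\quad|y_i-p_i|\le\delta p_i\text{ for }i\in A\}$$
contains $p$. Choose a vertex $y$ of $P$, and let $J=\{i\in A:|y_i-p_i|<\delta p_i\}$. Lemma 6 gives $\delta\,p(A\setminus J)\le\delta/4$. Hence $p(J)\ge1/4$ and $|J|\ge1/(4\Delta)$.

By Proposition 1(d), the face of $F(w)$ that contains $y$ in its relative interior equals $F(w')$ for some $w'\in W$. Since $y>0$, we have $w'\ge0$. We show that $w'$ has exponentially few ties.

Suppose that two distinct ties $S,S'$ of $w'$ have the same size and agree outside $J$. By (1), $F(w')$ is parallel to $1_S-\frac{|S|}m1_N$ and to $1_{S'}-\frac{|S|}m1_N$. It is therefore parallel to their difference $d$, which is nonzero and supported on $J$. Then $y\pm\varepsilon d\in P$ for small $\varepsilon$, contradicting the choice of $y$.

So, given $X\setminus J$, at most $|J|+1$ values of $X\cap J$ produce a tie. For $|x-q|\le\theta/2$ we have $\max\{x,1-x\}\le1-\theta/2$, and thus
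$$\Pr\nolimits_x(w'(X)=q)\le(|J|+1)(1-\theta/2)^{|J|}\le Ce^{-1/(C\Delta)}.$$
For the remaining $x$, Lemma 7 and $\max_iy_i\le2\Delta$ give $\|w'\|_2^2\le25\Delta/\theta^2$. Hoeffding's inequality then yields
$$\Pr\nolimits_x(w'(X)=q)\le\exp\Big(-\frac{\theta^2}{2\|w'\|_2^2}\Big)\le e^{-\theta^4/(50\Delta)}.$$
Hence $\lambda:=\sup_x\Pr_x(w'(X)=q)\le Ce^{-1/(C\Delta)}$.

Markov's inequality, applied to $w'(X)(1-w'(X))$, also bounds the probability of a tie by $x(1-x)/\theta$. Taking the geometric mean of the two bounds,
$$\mu(\mathcal T(w'))=\int_0^1\frac{\Pr_x(w'(X)=q)}{x(1-x)}\,dx\le\pi\sqrt{\lambda/\theta}.$$
By (1), $|\phi_i(v_{w'})-y_i|\le\mu(\mathcal T(w'))$ for every $i$. Together with $|y_i-p_i|\le\delta p_i$, this proves the theorem for the weights $w'$. ∎

Since $p_i\ge1/n$ for actual populations, we obtain the following statement about the model in Section 3.

**Corollary 2 (One person, one vote).** *For every $q$ and all population sizes, there are weights such that, as $t\to\infty$, each voter's probability of determining policy converges to a limit within*
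$$\frac1n\Big(C\sqrt\Delta+Cn\,e^{-1/(C\Delta)}\Big)$$
*of $1/n$. Here $C$ depends only on $q$. In particular, along any sequence of assemblies with $\Delta\log n\to0$, the largest ratio between two voters' limiting probabilities can be made to tend to one.*

## 6 Discussion

Theorem 1 applies to very skewed populations. Let $q=1/2$ and let the shares follow a rank-size law $p_i\propto i^{-a}$ with $0\le a\le4/3$. The tails are smallest for $a=4/3$. There $\sum_{i\ge1}i^{-4/3}<3.61$ gives
$$r_k\ge0.83\big((k+1)^{-1/3}-(m+1)^{-1/3}\big).$$
We have $0.83(k+1)^{-1/3}>\gamma_k$ for all $k\ge2$. For $k\le m/2$, the lower bound on $r_k$ is also at least a constant multiple of $k^{-1/3}$. It follows that $K(p)>m/2$ for large $m$, and so $\Gamma(p)\le56/m$. This holds although, for $a=4/3$, the largest constituency always contains more than 27% of the population.

The condition on the tails is sufficient but not necessary. With a few large constituencies and many equal small ones, the convex program gives an almost complete answer. For $a\in\mathbb R^j$ and $m>j$, let $p^m(a)\in W$ consist of $a_1,\dots,a_j$ followed by $m-j$ equal entries.

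**Proposition 3.** *Fix $q$ and $j$. There are finitely many convex sets in $\mathbb R^j$ such that the following holds for all $a>0$ with $\sum_ia_i<1$.*

*(a) If $a$ lies in none of the sets, then $\Gamma(p^m(a))\le7/(\theta(m-j))$ for all $m>j$.*

*(b) If $a$ lies in the interior of one of them, then $\liminf_m\Gamma(p^m(a))>0$.*

*For $j=1$, case (a) always applies. For $j=2$ and $q=1/2$, case (a) applies if $\sqrt{a_1}+\sqrt{a_2}<1$, and case (b) applies if $\sqrt{a_1}+\sqrt{a_2}>1$.*

*Proof.* Consider the rigid vectors $w\ge0$ that are supported in $\{1,\dots,j\}$. For such vectors, rigidity does not depend on $m>j$. Each is determined by $(A,\mathcal T_A)$, so there are finitely many. Let $H_m(w)$ be the projection of $F(w)$ onto the first $j$ coordinates. Averaging over permutations of the small constituencies shows that $a\in H_m(w)$ exactly if $p^m(a)\in F(w)$. Adding a null player shows that $H_m(w)\subseteq H_{m+1}(w)$. The convex sets of the proposition are the unions $H(w)=\bigcup_mH_m(w)$.

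If some solution for $p^m(a)$ gives positive weight to a small constituency, averaging yields one that gives positive weight to all of them. Then $\kappa\ge m-j$ and Theorem 1 applies. Otherwise a vertex of the polytope of solutions is one of the vectors $w$ above, and $a\in H(w)$. This proves (a).

If $a$ is interior to $H(w)$, there are $a'\in H(w)$ and $\eta\in(0,1)$ with
$$p^m(a)=(1-\eta)p^m(a')+\eta c(w)$$
for all $m$. Moreover, $p^m(a')\in F(w)$ for large $m$. Since $\phi(v_w)$ vanishes on the small constituencies, Lemma 5 and (6) prove (b).

For $j=1$ there are no ties and hence no rigid vectors of this kind. For $j=2$ and $q=1/2$, the only one is $(\frac12,\frac12,0,\dots,0)$. Write $f_1,f_2$ for the functions $f_{\{1\}},f_{\{2\}}$ in (4). The points of $H(w)$ have coordinates
$$a_1=\int_0^1\big[(1-x)f_1+x(1-f_2)\big]dx,\qquad a_2=\int_0^1\big[(1-x)f_2+x(1-f_1)\big]dx.$$
For every $\tau\in(0,1)$ this implies
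$$\frac{a_1}{1-\tau}+\frac{a_2}\tau\ge\int_0^1\min\Big\{\frac{1-x}{1-\tau},\frac x\tau\Big\}dx+\int_0^1\min\Big\{\frac{1-x}\tau,\frac x{1-\tau}\Big\}dx=1.$$
Minimizing over $\tau$ gives $\sqrt{a_1}+\sqrt{a_2}\ge1$.

Conversely, breaking ties by quotas among the small constituencies approximates $f_1=1_{x>\tau}$ and $f_2=1_{x>1-\tau}$. So the closure of $H(w)$ contains the points $((1-\tau)^2,\tau^2)$. The interior of their convex hull is the region $\sqrt{a_1}+\sqrt{a_2}>1$, $a_1+a_2<1$. A convex set has the same interior as its closure, which completes the proof. ∎

Boundaries of convex sets have measure zero. So for almost every choice of the large shares, the gap is either $O(1/m)$ or eventually bounded away from zero. For example, Kurz, Maaser, and Napel (2016) note that the target $(49\%,33\%,9\%,9\%)$ is hard to approximate. Since $\sqrt{0.49}+\sqrt{0.33}>1$, dividing the last 18% into ever more equal constituencies does not close the gap under simple majority rule. In contrast, two large constituencies with 49% and 8% can be represented with error at most $28/(m-2)$.

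## 7 Concluding Remarks

The linear Shapley rule can always be met exactly if ties may be broken at random, with probabilities that depend on the tied coalition. Without this device, the gap is of order at most $1/\kappa$. It can stay large only if the exact solutions concentrate all weight on a few constituencies and leave the others to break ties. Proposition 2 shows how much power tie-breaking can convey, and this is the source of the square root threshold.

The results have clear limits. They establish existence and do not provide a polynomial-time algorithm. The constants are too large to be informative for an assembly of 28 members, and we have not determined their best dependence on $q$. Theorem 3 is useful only if the largest share is small. Finally, the link to individual influence relies on the limit of strong local correlation. For weak correlation, delegates' ideal points have different distributions (Kurz, Maaser, and Napel 2017), and formula (1) no longer describes their pivot probabilities. The threshold for fair representation with large constituencies in that case remains open.
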